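\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\bs}{\bar\sigma}
\newcommand{\oY}{\overline Y}
\newcommand{\oZ}{\overline Z}
\newcommand{\oF}{\overline F}
\newcommand{\tW}{\widetilde W}
\newcommand{\hv}{\widehat\vartheta}
\allowdisplaybreaks

\begin{document}

\title[Quadrature bias in models with explosive drift]{Quadrature bias of the quasi-likelihood estimator in models with explosive drift and fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
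The quasi-likelihood estimator of $(a,b)$ in the equation $dX=(a/X-bX)\,dt+\sigma\,dB^H$, with Riemann--Liouville fractional noise and $H>1/2$, is built from fractional derivatives of the observed path. We find its limit when these derivatives are computed by a convolution quadrature. With exact derivatives, the estimator is strongly consistent and asymptotically normal. The computed estimator is consistent if and only if an explicit constant of the quadrature equals one, however fast the step tends to zero. The same criterion holds for the ratio $a/b$. A quadrature of Lubich's type meets it for at most one value of $H$. Among the six backward differentiation rules and all $H\in(1/2,1)$, exactly one pair is consistent: the second-order rule at $H\approx0.535$. Two simple corrections restore consistency and asymptotic normality for every $H$.
\end{abstract}

\maketitle

\section{Introduction}

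We study the estimation of $\vartheta=(a,b)^\top$ from equidistant observations of the positive process
\begin{equation}\label{eq:model}
X_t=X_0+a\int_0^t\frac{ds}{X_s}-b\int_0^tX_s\,ds+\sigma B^H_t,\qquad t\ge0.
\end{equation}
Here $X_0,a,b,\sigma>0$, and $B^H$ is a Riemann--Liouville fractional Brownian motion with known index $H\in(\frac12,1)$. The square of $X$ is a fractional version of the Cox--Ingersoll--Ross process; see \cite{HNS,MY}.

Mishura, Ralchenko and Yakovliev \cite{MRY} showed that differentiation of order $H-\frac12$ turns \eqref{eq:model} into a semimartingale equation. This gave them an explicit quasi-likelihood estimator $\hv_T$ based on the path on $[0,T]$, which they examined by simulation. To compute it from samples with step $\delta$, they used Lubich's convolution quadrature \cite{Lubich} generated by the second-order backward differentiation formula (BDF2). They found a bias that grows with $H$ and persists as $\delta$ decreases, and attributed it to the finite horizon.

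We ask whether the computed estimator $\hv_{T,\delta}$ approximates $\hv_T$ at all. The quadrature converges, but its error on the paths of $X$ is as large as a Brownian increment over one step. Its output is then inserted into It\^o sums, where such errors can accumulate.

Likelihood estimation through a fractional transformation goes back to \cite{KLB} for the Ornstein--Uhlenbeck process. Tudor and Viens \cite{TV} treated a class of Lipschitz drifts and proposed Riemann-sum versions of the estimator. Liu, Nualart and Tindel \cite{LNT} proved local asymptotic normality for dissipative Lipschitz drifts under continuous observation. Discretized estimators for Volterra equations are studied in \cite{BFK,GY}; in the rough case, Gloter and Yoshida \cite{GY} recover the underlying semimartingale with an error of order $\sqrt\delta$. These results do not cover the singular model \eqref{eq:model}. To our knowledge, the effect of the choice of quadrature on the limit of the estimator has not been determined before.

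Our first result gives this limit. For a quadrature with generating function $(1-z)^{H-1/2}P(z)$, put
\begin{equation}\label{eq:kappa}
\kappa=\frac1\pi\int_\R\bigl|P(e^{2iu})\bigr|^2\Bigl|\frac{\sin u}{u}\Bigr|^{2H+1}du.
\end{equation}
We prove that $\hv_T$ is strongly consistent and asymptotically normal, and that, uniformly in $T$,
\[
\hv_{T,\delta}=\hv_T+(\kappa-1)\beta_T+O_{\mathbb P}(\sqrt\delta),
\]
where $\beta_T$ is an explicit statistic with a nonzero limit. Hence the computed estimator is consistent exactly when $\kappa=1$. We decide this condition for all backward differentiation rules, and we construct a rule that satisfies it for any given $H$. The mechanism has two classical relatives. One is the serial-correlation term in unit root regression \cite{Phillips}. The other is the factor $2/3$ for integrated diffusions \cite{Gloter}, which is the value of \eqref{eq:kappa} at $P=1$, $H=3/2$.

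Our second result concerns the mean-reversion level $a/b$. The limit of $\hv_{T,\delta}$ is $\kappa\vartheta$ plus a term proportional to $(\kappa-1)J$, where $J$ is a constant of the model. For Brownian noise the corresponding constant is zero, so one might expect the bias to cancel in the ratio. We show by an entropy argument that $J>0$ for all $a,b,\sigma$ and $H$. Thus the ratio, too, is estimated consistently only when $\kappa=1$.

Section~\ref{sec:prelim} provides moment bounds, an It\^o formula for the fractional derivative of $1/X$, and the stationary solution. The two results are proved in Sections~\ref{sec:main} and~\ref{sec:ratio}. Section~\ref{sec:sim} compares them with the simulations of \cite{MRY}.

\section{Preliminaries}\label{sec:prelim}

Let $W$ be a two-sided Wiener process. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb P)$, and $\langle\cdot,\cdot\rangle$, $|\cdot|_2$ for the inner product and norm of $L^2(\R)$. Put
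\[
\alpha=H-\tfrac12,\qquad \bs=\sigma\Gamma(1+\alpha),\qquad
g(x)=(1/x,-x)^\top,\qquad f(x)=\vartheta^\top g(x)=\frac ax-bx.
\]
Constants denoted by $C$ never depend on time variables, the horizon or the step. In this section they are also uniform for $X_0$ in compact subsets of $(0,\infty)$.

\begin{definition}
The \emph{Riemann--Liouville fractional Brownian motion} is $B_t^H=\int_0^t(t-s)^\alpha dW_s$. The \emph{fractional integral} and the \emph{Marchaud derivative} of order $\alpha$ are
\[
(I^\alpha y)_t=\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}y_s\,ds,\qquad
(\D y)_t=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{y_t-y_{t-r}}{r^{1+\alpha}}\,dr.
\]
\end{definition}

If $y$ vanishes on $(-\infty,0]$ and is locally H\"older continuous of order greater than $\alpha$, then $\D y$ is its Riemann--Liouville derivative and $I^\alpha\D y=y$; see \cite[\S13]{SMK}. The noise in \eqref{eq:model} is $G:=\sigma B^H=\bs I^\alpha W$. We set $X_t=X_0$ for $t<0$ and define
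\[
\oY=\D X,\qquad \oZ=\D(1/X),\qquad \oF=(\oZ,-\oY)^\top,\qquad
F_t=\oF_t+\frac{g(X_0)\,t^{-\alpha}}{\Gamma(1-\alpha)}.
\]
The processes $\oY$ and $F$ are those of \cite{MRY} divided by $\Gamma(1-\alpha)$, a factor that cancels from the estimators. We use the following facts from \cite[Theorems~1 and~2]{MRY}.

\begin{theorem}\label{thm:known}
Let $y>0$, and let $n$ be a function on $[0,T]$ that vanishes at $0$ and is H\"older continuous of order greater than $\frac12$. Then the equation $x_t=y+\int_0^tf(x_s)\,ds+n_t$ has a unique strictly positive solution. For the solution of \eqref{eq:model},
\begin{equation}\label{eq:Y}
\oY_t=\int_0^tF_s^\top\vartheta\,ds+\bs W_t,\qquad t\ge0.
\end{equation}
\end{theorem}

We need moment bounds that are uniform in time. The lower bound for $X$ below is a local version of the pathwise argument in \cite{DMY,MY}.

\begin{lemma}\label{lem:moments}
For every $p\ge1$ and all $s,t\in\R$,
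\begin{equation}\label{eq:moments}
\|X_t\|_p+\|X_t^{-1}\|_p\le C,\qquad \|X_t-X_s\|_p\le C\bigl(|t-s|^H\wedge1\bigr).
\end{equation}
The second bound also holds for $g(X)$ and $g'(X)$, and $\|F_t\|_p\le C(1+t^{-\alpha})$ for $t>0$.
\end{lemma}

\begin{proof}
For $s,t\ge0$ we have
\[
\E(G_t-G_s)^2\le\sigma^2\int_\R\bigl((t-r)_+^\alpha-(s-r)_+^\alpha\bigr)^2dr=C|t-s|^{2H}.
\]
Fix $\lambda\in(\frac12,H)$. By Kolmogorov's theorem, the $\lambda$-H\"older constant $\Lambda_t$ of $G$ on $[(t-1)_+,t]$ has all moments bounded uniformly in $t$.

Suppose that $\varepsilon:=X_t\le\min\{X_0/2,\sqrt{a/(8b)}\}$. Let $s$ be the smallest point of $[(t-1)_+,t]$ such that $X\le2\varepsilon$ on $[s,t]$, and put $h=t-s>0$. Then $X_s=2\varepsilon$ or $h=1$. On $[s,t]$ we have $f(X)\ge a/(4\varepsilon)$, so
\[
\Lambda_th^\lambda\ge X_s-\varepsilon+\frac{ah}{4\varepsilon}.
\]
If $X_s=2\varepsilon$, the right-hand side is at least $\varepsilon^{1-\lambda}(ah/(4\varepsilon))^\lambda$. If $h=1$, it is at least $a/(4\varepsilon)-X_0$. In all cases $X_t^{-1}\le C(1+\Lambda_t)^{1/(2\lambda-1)}$, which bounds the negative moments. The positive moments are then bounded by variation of constants:
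\[
X_t=e^{-bt}(X_0+G_t)+\int_0^te^{-b(t-s)}\bigl(aX_s^{-1}+b(G_t-G_s)\bigr)\,ds.
\]
The bounds on increments follow from \eqref{eq:model} and H\"older's inequality. Since $0<\alpha<H$, they give $\|\oF_t\|_p\le C$.
\end{proof}

Next we show that $\oZ$ is a semimartingale, like $\oY$.

\begin{lemma}\label{lem:ito}
For $t\ge0$,
\begin{equation}\label{eq:ito}
\oZ_t=-\int_0^t\frac{d\oY_s}{X_s^2}+\int_0^tR_s\,ds,\qquad
R_t=\frac{\alpha(1+\alpha)}{\Gamma(1-\alpha)}\int_0^\infty\frac{(X_t-X_{t-r})^2}{X_t^2X_{t-r}}\,\frac{dr}{r^{2+\alpha}},
\end{equation}
and $\|R_t\|_p\le C$ for every $p\ge1$.
\end{lemma}

\begin{proof}
The bound follows from Lemma~\ref{lem:moments}, because $2H>1+\alpha$. Let $x$ be smooth, positive, and constant on $(-\infty,0]$. Then
\[
\bigl(\D(1/x)\bigr)'_t+\frac{(\D x)'_t}{x_t^2}
=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\bigl(x_{t-r}^{-2}-x_t^{-2}\bigr)x'_{t-r}\,\frac{dr}{r^{1+\alpha}}.
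\]
The factor in front of $dr/r^{1+\alpha}$ is the derivative in $r$ of $(x_t-x_{t-r})^2/(x_t^2x_{t-r})$. Integration by parts proves \eqref{eq:ito} with $x$ in place of $X$.

Apply this to $x^n=\varphi_n*X$, where $\varphi_n$ is a smooth probability density supported in $[0,1/n]$. Choose $\lambda\in(\frac{1+\alpha}2,H)$ and $\lambda'\in(1-\lambda,\frac12)$. On $(-\infty,t]$ the functions $x^n$ are bounded away from zero and converge to $X$ in the $\lambda$-H\"older norm. By \eqref{eq:Y}, $\D x^n=\varphi_n*\oY$ converges to $\oY$ in the $\lambda'$-H\"older norm. Hence $\D(1/x^n)\to\oZ$, and the terms containing $R$ converge by dominated convergence. The remaining integrals converge to the Young integral $\int_0^tX_s^{-2}d\oY_s$; see \cite{Young}. It equals the It\^o integral, as both are limits of left Riemann sums.
\end{proof}

The stationary solution is obtained by the usual pullback construction; compare \cite{GKN}. Let $e_1=(1,0)^\top$ and $G^\circ_t=\sigma\int_\R((t-r)_+^\alpha-(-r)_+^\alpha)\,dW_r$.

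\begin{lemma}\label{lem:stat}
There is a continuous, strictly positive process $X^\circ=\{X_t^\circ,t\in\R\}$, not depending on $X_0$, with the following properties.
\begin{enumerate}
\item[(i)] $X_t^\circ$ is a fixed measurable function of $(W_{t+r}-W_t)_{r\le0}$. It satisfies \eqref{eq:moments} and the equation $dX^\circ=f(X^\circ)\,dt+dG^\circ$.
\item[(ii)] Put $Y^\circ=\D X^\circ$ and $F^\circ=\D g(X^\circ)$. Then $dY^\circ_t=(F_t^\circ)^\top\vartheta\,dt+\bs\,dW_t$. For some $\varepsilon>0$ and all $p\ge1$,
\[
\|X_t-X_t^\circ\|_p+\|F_t-F_t^\circ\|_p\le Ct^{-\varepsilon},\qquad t\ge1.
\]
\item[(iii)] The matrix $\Sigma=\E F_0^\circ(F_0^\circ)^\top$ is positive definite, and there is a number $J$ such that
\begin{equation}\label{eq:J}
\Sigma\vartheta=\frac{\bs^2}2\begin{pmatrix}\E(X_0^\circ)^{-2}\\1\end{pmatrix}+Je_1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $X^{(u)}$ be the solution started from $X_0$ at time $u$ and driven by $\sigma\int_u^t(t-r)^\alpha dW_r$. For $v<u<t$, the difference of the noises of $X^{(v)}$ and $X^{(u)}$ has derivative
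\[
\xi_t=\sigma\alpha\int_v^u(t-r)^{\alpha-1}dW_r,\qquad \|\xi_t\|_p\le C(t-u)^{H-1}.
\]
The difference $d=X^{(v)}-X^{(u)}$ solves $d'=-\bigl(b+a/(X^{(v)}X^{(u)})\bigr)d+\xi$. Therefore
\begin{equation}\label{eq:pullback}
\|d_t\|_p\le Ce^{-b(t-u)}+C\int_u^te^{-b(t-s)}(s-u)^{H-1}ds\le C(1+t-u)^{H-1}.
\end{equation}
Thus $X_t^{(u)}$ converges in every $L^p$ as $u\to-\infty$, and we call the limit $X_t^\circ$. The construction commutes with time shifts. The bounds \eqref{eq:moments} and the equation pass to the limit. Both $X^\circ$ and $1/X^\circ$ have continuous versions, so the paths are strictly positive. The limit does not depend on $X_0$, since solutions with the same noise approach each other exponentially fast.

(ii) By \eqref{eq:pullback}, $\|X_t-X^\circ_t\|_p\le C(1+t)^{H-1}$. The increment of $g(X)-g(X^\circ)$ over $[t-r,t]$ therefore has $L^p$ norm at most $C(r^H\wedge t^{H-1})$ for $r\le t/2$, and at most $C$ for all $r$. Integration against $r^{-1-\alpha}dr$ gives the bound for $F-F^\circ$. Finally, the $L^2$ norm of
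\[
Y^\circ_{t+h}-Y^\circ_t-\int_t^{t+h}(F_s^\circ)^\top\vartheta\,ds-\bs(W_{t+h}-W_t)
\]
does not depend on $t$. By \eqref{eq:Y} it tends to zero as $t\to\infty$, so it vanishes.

(iii) By \eqref{eq:Y} and Lemma~\ref{lem:ito},
\[
\|F_{t+h}-F_t-\bs g'(X_t)(W_{t+h}-W_t)\|_2\le Ch,\qquad t\ge1,\quad 0<h\le1.
\]
Letting $t\to\infty$ gives the same bound for the stationary processes. If $c^\top\Sigma c=0$, then $c^\top F^\circ=0$, and letting $h\to0$ yields $c^\top g'(X_0^\circ)=0$ a.s. For $c\ne0$ this would make $X^\circ$, and hence $G^\circ$, deterministic. So $\Sigma$ is positive definite. It\^o's formula for the stationary process $(Y^\circ)^2$ gives $2\E[Y_0^\circ(F_0^\circ)^\top\vartheta]+\bs^2=0$. This is the second coordinate of \eqref{eq:J}, and the first coordinate defines $J$.
\end{proof}

\section{Quasi-likelihood estimation with numerical fractional derivatives}\label{sec:main}

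\subsection{The estimator under continuous observation}

Fix a burn-in time $\tau\ge0$. For $T>\tau$ put
\[
\Sigma_T=\int_\tau^TF_tF_t^\top dt,\qquad
\hv_T=\Sigma_T^{-1}\int_\tau^TF_t\,d\oY_t,\qquad
\beta_T=\frac{\bs^2}2\,\Sigma_T^{-1}\int_\tau^T\begin{pmatrix}X_t^{-2}\\1\end{pmatrix}dt.
\]
For $\tau=0$, $\hv_T$ is the estimator of \cite[Theorem~3]{MRY}.

\begin{theorem}\label{thm:cont}
Almost surely, $\Sigma_T$ is invertible for all $T>\tau$, and, as $T\to\infty$,
\[
\frac{\Sigma_T}T\to\Sigma,\qquad \hv_T\to\vartheta,\qquad
\beta_T\to\beta:=\vartheta-J\Sigma^{-1}e_1\ne0.
\]
Moreover, $\sqrt T(\hv_T-\vartheta)$ converges in law to $\mathcal N(0,\bs^2\Sigma^{-1})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ito}, the quadratic variation of $F$ on $[s,t]\subset(\tau,\infty)$ is $\bs^2\int_s^tg'(X_r)g'(X_r)^\top dr$. This matrix is positive definite unless $X$ is constant on $[s,t]$. That event has probability zero, since it makes $G$ affine on $[s,t]$. Hence no nontrivial combination of the coordinates of $F$ vanishes on $[s,t]$, and $\Sigma_T$ is invertible.

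Let $\xi_t$ be $F_tF_t^\top$ or $X_t^{-2}$, and let $\xi^\circ_t$ be its stationary version. By Lemma~\ref{lem:stat}, $\xi^\circ$ is ergodic and $\int_1^\infty t^{-1}|\xi_t-\xi_t^\circ|\,dt<\infty$ a.s. Kronecker's lemma and the ergodic theorem give $T^{-1}\int_\tau^T\xi_t\,dt\to\E\xi_0^\circ$ a.s. Together with \eqref{eq:J}, this gives the limits of $\Sigma_T/T$ and $\beta_T$. The second coordinate of $\Sigma\beta$ is $\bs^2/2$, so $\beta\ne0$.

By \eqref{eq:Y}, $\hv_T-\vartheta=\bs\Sigma_T^{-1}\int_\tau^TF_t\,dW_t$. The strong law and the central limit theorem for continuous martingales complete the proof.
\end{proof}

\subsection{Quadratures and their variance factor}

From now on $\tau>0$, $\delta\le\frac14$, $t_j=j\delta$ and $T=N\delta\ge\tau+1$. The symbol $\sum_j$ denotes summation over $\tau\le t_j\le t_{N-2}$.

\begin{definition}
A convolution quadrature
\[
(\D_\delta y)_j=\delta^{-\alpha}\sum_{k=0}^jw_k\,(y_{t_{j-k}}-y_0)
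\]
with real weights is \emph{admissible} if
\[
w(z):=\sum_{k\ge0}w_kz^k=(1-z)^\alpha P(z),\qquad P(z)=1+(1-z)Q(z),
\]
where the Taylor coefficients of $Q$ are $O(n^{-1-\alpha})$. Its \emph{variance factor} is the number $\kappa$ in \eqref{eq:kappa}.
\end{definition}

Put $\oY^\delta_j=(\D_\delta X)_j$ and $F_j^\delta=(\D_\delta g(X))_j+g(X_0)t_j^{-\alpha}/\Gamma(1-\alpha)$. The \emph{computed estimator} is
\begin{equation}\label{eq:computed}
\hv_{T,\delta}=\Sigma_{T,\delta}^{-1}U_{T,\delta},\qquad
\Sigma_{T,\delta}=\delta\sum_jF_j^\delta(F_j^\delta)^\top,\qquad
U_{T,\delta}=\sum_jF_j^\delta\bigl(\oY^\delta_{j+1}-\oY^\delta_j\bigr).
\end{equation}
The inverse of a singular matrix is taken to be zero.

\begin{remark}
The scheme of \cite[Section~5.1]{MRY} is \eqref{eq:computed} with BDF2 weights and $\tau=0.5$, except that it linearizes the increments of $X_0t^{-\alpha}$. This changes the $j$th increment by a deterministic term $O(\delta^2t_j^{-2-\alpha})$, and hence $U_{T,\delta}$ by $O(\delta)$ in $L^1$. All results below therefore apply to that scheme.
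\end{remark}

Let $\mathcal K$ be the class of measurable functions $k$ that vanish on $(-\infty,0]$ and satisfy $|k(x)|\le C(1+x)^{-1-\alpha}$ for $x>0$. Define
\[
\Phi(x)=\sum_{k\ge0}w_k\frac{(x-k)_+^\alpha}{\Gamma(1+\alpha)},\qquad
\eta=\Phi-\mathbf 1_{(0,\infty)},\qquad
\psi(x)=\Phi(x)-\Phi(x-1).
\]
For $k\in\mathcal K$ and an It\^o process $S$, write $k[S]_j=\int_0^{t_j}k(j-r/\delta)\,dS_r$. Since
\[
g(X_t)-g(X_0)=(I^\alpha\oF)_t=\int_0^t\frac{(t-r)^\alpha}{\Gamma(1+\alpha)}\,d\oF_r,
\]
we have the exact identities
\begin{equation}\label{eq:repr}
F_j^\delta=F_{t_j}+\eta[\oF]_j,\qquad \oY_j^\delta=\oY_{t_j}+\eta[\oY]_j.
\end{equation}
They say that the quadrature averages the true derivative on the scale of one step. For Gr\"unwald--Letnikov differences this device is classical \cite[\S20]{SMK}.

\begin{lemma}\label{lem:kernel}
For an admissible quadrature, $\eta,\psi\in\mathcal K$ and $|\psi|_2^2=\kappa$.
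\end{lemma}

\begin{proof}
Let $0<\nu<1$. The $n$th coefficient of $(1-z)^{-1-\nu}$ is
\[
\frac{\Gamma(n+1+\nu)}{\Gamma(1+\nu)\,n!}=\frac{n^\nu}{\Gamma(1+\nu)}\Bigl(1+\frac{\nu(1+\nu)}{2n}+O(n^{-2})\Bigr).
\]
Hence, uniformly in $x\in(0,1]$,
\begin{equation}\label{eq:expansion}
\sum_{n\ge0}\frac{(n+x)^\nu}{\Gamma(1+\nu)}z^n
=(1-z)^{-1-\nu}+\Bigl(x-\frac{1+\nu}2\Bigr)(1-z)^{-\nu}+r_{\nu,x}(z),
\end{equation}
where the coefficients of $r_{\nu,x}$ are $O((1+n)^{\nu-2})$. Take $\nu=\alpha$, multiply by $w(z)$ and subtract $(1-z)^{-1}$. This gives
\[
\sum_{n\ge0}\eta(n+x)z^n=Q(z)+\Bigl(x-\frac{1+\alpha}2\Bigr)P(z)+w(z)r_{\alpha,x}(z).
\]
Sequences of order $(1+n)^{-1-\alpha}$ are closed under convolution, and $\alpha-2<-1-\alpha$. So $\eta\in\mathcal K$, and also $\psi=\mathbf 1_{(0,1]}+\eta-\eta(\cdot-1)\in\mathcal K$.

The Laplace transform of $\psi$ is $(1-e^{-z})w(e^{-z})z^{-1-\alpha}$ for $\operatorname{Re}z>0$. By continuity, its Fourier transform at $2u$ has modulus $|P(e^{2iu})|\,|\sin u/u|^{1+\alpha}$. Plancherel's theorem now gives \eqref{eq:kappa}.
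\end{proof}

\begin{lemma}\label{lem:bilinear}
Let $k,l\in\mathcal K$. Let $S$ be $\oY$ or $\oZ$, and write $dS_t=\mu_t\,dt+\gamma_t\,dW_t$. Then $\|k[S]_j\|_2\le C\sqrt\delta$ for all $j$, and
\[
\Bigl\|\sum_jk[S]_{j+1}\,l[\oY]_{j+1}-\bs\langle k,l\rangle\int_\tau^T\gamma_t\,dt\Bigr\|_1\le CT\sqrt\delta.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Y} and Lemmas~\ref{lem:moments} and~\ref{lem:ito},
\[
\|\mu_t\|_4\le C(1+t^{-\alpha}),\qquad \|\gamma_t\|_4\le C,\qquad \|\gamma_t-\gamma_s\|_1\le C|t-s|^{1/2}.
\]
Write $k[S]_j=A_j+M_j(t_j)$, where $M_j(t)=\int_0^tk(j-r/\delta)\gamma_r\,dW_r$. Decompose $l[\oY]_j=A_j^*+M_j^*(t_j)$ in the same way. The Burkholder--Davis--Gundy inequality gives $\|M_j(t)\|_4\le C\sqrt\delta$. The integral of $\|\mu_t\|_4$ over any grid interval is at most $C\delta^{1-\alpha}\le C\sqrt\delta$, and $\sum_n\sup_{(n,n+1]}|k|<\infty$. Therefore
\[
\|A_j\|_2\le C\sqrt\delta,\qquad \sum_{j=0}^N\|A_j\|_2\le C\int_0^T\|\mu_t\|_2\,dt\le CT.
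\]
The same bounds hold for $A^*_j$ and $M^*_j$. This proves the first claim. It also shows that the products with a factor $A_j$ or $A_j^*$ contribute at most $CT\sqrt\delta$ in $L^1$.

For the remaining products, It\^o's formula gives
\[
M_j(t_j)M_j^*(t_j)=\int_0^TM_j^*\,dM_j+\int_0^TM_j\,dM_j^*
+\bs\delta\int_0^jk(x)l(x)\gamma_{t_j-\delta x}\,dx.
\]
After summation in $j$, the first term is a single It\^o integral. Its integrand at time $r$ has $L^2$ norm at most $C\sqrt\delta\sum_{n}|k(n-r/\delta)|\le C\sqrt\delta$, so it contributes $O(\sqrt{T\delta})$. The second term is treated in the same way. Since $|k(x)l(x)|\le C(1+x)^{-2}$ and $j\ge\tau/\delta$, the third term equals $\bs\langle k,l\rangle\gamma_{t_j}\delta+O(\delta^{3/2})$ in $L^1$. Summing and comparing the Riemann sum with the integral finishes the proof.
\end{proof}

\begin{remark}
Take $k=l=\psi$ and $S=\oY$. For fixed $T$ we get $\sum_j(\oY^\delta_{j+1}-\oY^\delta_j)^2\to\kappa\bs^2(T-\tau)$. Thus the quadrature recovers the path of $\oY$, but multiplies its quadratic variation by $\kappa$.
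\end{remark}

\subsection{The limit of the computed estimator}

\begin{theorem}\label{thm:main}
For every admissible quadrature, as $\delta\to0$,
\begin{equation}\label{eq:main}
\hv_{T,\delta}=\hv_T+(\kappa-1)\beta_T+O_{\mathbb P}(\sqrt\delta),
\end{equation}
uniformly in $T\ge\tau+1$. If $T\to\infty$ and $\delta\to0$, with no relation between them, then
\begin{equation}\label{eq:limit}
\hv_{T,\delta}\xrightarrow{\ \mathbb P\ }\vartheta+(\kappa-1)\beta
=\kappa\vartheta-(\kappa-1)J\Sigma^{-1}e_1.
\end{equation}
In particular, $\hv_{T,\delta}$ is consistent if and only if $\kappa=1$.
\end{theorem}

\begin{proof}
We write $\simeq$ for equality up to an error of $L^1$ norm at most $CT\sqrt\delta$. By Lemmas~\ref{lem:moments} and~\ref{lem:ito}, $\|F_t\|_2\le C$ and $\|F_t-F_s\|_2\le C|t-s|^{1/2}$ for $s,t\ge\tau$. With \eqref{eq:Y}, \eqref{eq:repr} and Lemma~\ref{lem:bilinear}, this gives
\begin{equation}\label{eq:easy}
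\Sigma_{T,\delta}\simeq\Sigma_T,\qquad
\sum_jF_{t_j}\bigl(\oY_{t_{j+1}}-\oY_{t_j}\bigr)\simeq\int_\tau^TF_t\,d\oY_t.
\end{equation}

Put $\chi=\mathbf 1_{(0,1]}$ and $\eta_1=\eta(\cdot-1)$. By \eqref{eq:repr},
\[
U_{T,\delta}=\sum_jF_{t_j}\bigl(\oY_{t_{j+1}}-\oY_{t_j}\bigr)
+\sum_j\eta_1[\oF]_{j+1}\,\psi[\oY]_{j+1}
+\sum_jF_{t_j}\bigl(\eta[\oY]_{j+1}-\eta[\oY]_j\bigr).
\]
We sum the last term by parts. The boundary terms are $O(\sqrt\delta)$ in $L^1$. So is the contribution of $F-\oF$, which has finite variation on $[\tau,\infty)$. Hence
\[
\sum_jF_{t_j}\bigl(\eta[\oY]_{j+1}-\eta[\oY]_j\bigr)\simeq-\sum_j\chi[\oF]_{j+1}\,\eta[\oY]_{j+1}.
\]
The diffusion coefficient of $\oF$ is $\bs g'(X)$, so Lemma~\ref{lem:bilinear} yields
\[
U_{T,\delta}\simeq\int_\tau^TF_t\,d\oY_t
+\bs^2\bigl(\langle\eta_1,\psi\rangle-\langle\chi,\eta\rangle\bigr)\int_\tau^Tg'(X_t)\,dt.
\]
Take squared norms in the identity $\psi+\eta_1=\chi+\eta$. As $|\eta_1|_2=|\eta|_2$, Lemma~\ref{lem:kernel} gives
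\[
\langle\eta_1,\psi\rangle-\langle\chi,\eta\rangle=\frac{1-\kappa}2.
\]
Since $g'(x)=-(x^{-2},1)^\top$, we obtain
\begin{equation}\label{eq:U}
U_{T,\delta}\simeq\Sigma_T\bigl(\hv_T+(\kappa-1)\beta_T\bigr).
\end{equation}

The processes $T\Sigma_T^{-1}$, $\hv_T$ and $\beta_T$ are continuous in $T$ and converge a.s.\ by Theorem~\ref{thm:cont}. They are therefore a.s.\ bounded on $[\tau+1,\infty)$. Dividing \eqref{eq:easy} and \eqref{eq:U} by $T$ and inverting the matrix proves \eqref{eq:main}. The other statements follow from Theorem~\ref{thm:cont}.
\end{proof}

\subsection{Examples of quadratures and corrected estimators}

\begin{example}[The L1 rule]
Exact fractional differentiation of the piecewise linear interpolation of the data corresponds to $w(z)=(1-z)^2\sum_{n\ge0}(n+1)^{1-\alpha}z^n/\Gamma(2-\alpha)$. By \eqref{eq:expansion}, $Q(z)=\frac\alpha2+(1-z)^{1-\alpha}r_{1-\alpha,1}(z)$. This rule is therefore admissible.
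\end{example}

\begin{example}[Lubich's rules]\label{ex:lubich}
Let $\varrho(z)=(1-z)\varrho_0(z)$. Assume that $\varrho_0$ has real coefficients, is analytic and has no zeros in a disc $|z|<1+\varepsilon$, and that $\varrho_0(1)=1$. The rule $w=\varrho^\alpha$ is admissible, since $P=\varrho_0^\alpha$ and $Q$ are analytic in that disc. The fractional BDF$m$ rules of \cite{Lubich} are the cases
\[
\varrho(z)=\sum_{i=1}^m\frac{(1-z)^i}{i},\qquad 1\le m\le6.
\]
BDF1 is the Gr\"unwald--Letnikov rule.
\end{example}

The next theorem shows that a high order of accuracy does not help.

\begin{theorem}\label{thm:lubich}
For each $\varrho$ as in Example~\ref{ex:lubich}, the equality $\kappa=1$ holds for at most one $H\in(\frac12,1)$. For the backward differentiation rules:
\begin{enumerate}
\item[(i)] BDF1 has $\kappa<1$ for all $H$;
\item[(ii)] there is $H_*\in(\frac12,1)$ such that, for BDF2, $\kappa-1$ has the sign of $H-H_*$;
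\item[(iii)] BDF3, \dots, BDF6 have $\kappa>1$ for all $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $S_p(u)=\sum_{n\in\mathbb Z}|\sin u/(u+\pi n)|^p$ and $y=\sin^2u$. The identity $\sum_n(u+\pi n)^{-2}=1/\sin^2u$ and its second and fourth derivatives give
\begin{equation}\label{eq:S}
S_2=1,\qquad S_4=1-\tfrac23y,\qquad S_6=1-y+\tfrac2{15}y^2.
\end{equation}
In particular, $\mathfrak m(du)=\pi^{-1}(\sin u/u)^2du$ is a probability measure whose image modulo $\pi$ is uniform. With $h(u)=|\varrho_0(e^{2iu})\sin u/u|^2$, formula \eqref{eq:kappa} reads
\begin{equation}\label{eq:slope}
\frac{\kappa-1}\alpha=\int_\R\frac{h^\alpha-1}\alpha\,d\mathfrak m.
\end{equation}
The function $h$ is bounded, nonconstant and positive a.e. Hence \eqref{eq:slope} is continuous and strictly increasing in $\alpha\in(0,\frac12]$, which proves the first claim. For BDF1 we have $h<1$ a.e., which proves (i).

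As $\alpha\downarrow0$, \eqref{eq:slope} decreases to $\int\log h\,d\mathfrak m$. Jensen's formula gives $\int\log|\varrho_0(e^{2iu})|\,d\mathfrak m=\log\varrho(0)$ and $\int\log|\sin u|\,d\mathfrak m=-\log2$. Differentiating the Mellin transform
\[
\int_\R|u|^z\,\mathfrak m(du)=\frac{2^{-z}\Gamma(1+z)}{1-z}\,\frac{\sin(\pi z/2)}{\pi z/2},\qquad |z|<1,
\]
at $z=0$ gives $\int\log|u|\,d\mathfrak m=1-\gamma_E-\log2$, where $\gamma_E$ is Euler's constant. Thus
\[
\lim_{\alpha\downarrow0}\frac{\kappa-1}\alpha=2\log\frac{\varrho(0)}{e^{1-\gamma_E}},\qquad e^{1-\gamma_E}=1.526\ldots
\]
For $m\ge3$ we have $\varrho(0)\ge11/6$, so the limit is positive and (iii) follows.

For BDF2 we have $\varrho(0)=3/2$, so the limit is negative. It remains to show that $\kappa>1$ at $\alpha=\frac12$. Here $|\varrho_0(e^{2iu})|^2=1+3y$, and at $\alpha=\frac12$
\[
\kappa=\frac1\pi\int_0^\pi\sqrt{1+3y}\;S_3(u)\,du.
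\]
H\"older's inequality gives $S_3^2\ge S_4^3/S_6$. By \eqref{eq:S},
\[
(1+3y)S_4^3-S_6=y\Bigl(2-\frac{24}5y+\frac{100}{27}y^2-\frac89y^3\Bigr).
\]
The cubic in parentheses is convex on $[0,1]$, with value $2/135$ and derivative $-8/135$ at $y=1$. So it is positive on $[0,1]$. Hence $\sqrt{1+3y}\,S_3>1$ on $(0,\pi)$, and (ii) follows.
\end{proof}

The bias can be removed by tuning the quadrature, which does not require knowledge of $\sigma$, or by subtracting it.

\begin{theorem}\label{thm:corrected}
Let $\widetilde\vartheta_{T,\delta}$ be either of the following estimators:
\begin{enumerate}
\item[(a)] the estimator \eqref{eq:computed} with $w(z)=(1-z)^\alpha\bigl(1+c_H(1-z)\bigr)$, where
\[
c_H=\frac12\Bigl(\sqrt{1+\frac{1-m_0}{m_1}}-1\Bigr),\qquad
m_i=\frac1\pi\int_\R\sin^{2i}u\,\Bigl|\frac{\sin u}u\Bigr|^{2H+1}du;
\]
\item[(b)] for any admissible quadrature, $\hv_{T,\delta}-\frac12(\kappa-1)\bs^2\,\Sigma_{T,\delta}^{-1}\,\delta\sum_j(X_{t_j}^{-2},1)^\top$.
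\end{enumerate}
Then $\widetilde\vartheta_{T,\delta}\to\vartheta$ in probability whenever $T\to\infty$ and $\delta\to0$. If also $T\delta\to0$, then $\sqrt T(\widetilde\vartheta_{T,\delta}-\vartheta)$ converges in law to $\mathcal N(0,\bs^2\Sigma^{-1})$.
\end{theorem}

\begin{proof}
In case (a), $m_0<1$ and $|P(e^{2iu})|^2=1+4c_H(1+c_H)\sin^2u$. Hence $\kappa=m_0+4c_H(1+c_H)m_1=1$. In case (b), the subtracted term is $(\kappa-1)\beta_T+O_{\mathbb P}(\sqrt\delta)$, by \eqref{eq:easy} and Lemma~\ref{lem:moments}. In both cases \eqref{eq:main} gives $\widetilde\vartheta_{T,\delta}=\hv_T+O_{\mathbb P}(\sqrt\delta)$ uniformly in $T$, and Theorem~\ref{thm:cont} applies.
\end{proof}

\section{Asymptotic bias of the drift-parameter ratio}\label{sec:ratio}

If $J$ were zero, the limit \eqref{eq:limit} would be $\kappa\vartheta$, and every quadrature would estimate $a/b$ consistently. For Brownian noise, the analogue of $J$ is the stationary mean of $f(X)/X-\sigma^2/(2X^2)$, when this mean exists. It is then the mean drift of $\log X$, and so it vanishes. We now prove that $J>0$ for $H>\frac12$.

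The proof studies the noise that would produce the same path if the drift had the opposite sign. Put
\[
u_t=\frac2{\bs}F_t^\top\vartheta,\qquad \tW_t=W_t+\int_0^tu_s\,ds,\qquad \widetilde G=\bs I^\alpha\tW.
\]
By \eqref{eq:Y}, $\bs\tW=2\oY-\bs W$. Hence $\widetilde G=2(X-X_0)-G$, and
\begin{equation}\label{eq:unstable}
X_t=X_0-\int_0^tf(X_s)\,ds+\widetilde G_t.
\end{equation}
We first bound the entropy of $\tW$ relative to Wiener measure in terms of $J$. We then show that the stationary version of $\tW$ is not a Wiener process.

We use two standard facts about the relative entropy $\Ent(\cdot\mid\cdot)$. The first is the inequality
\begin{equation}\label{eq:DV}
\E_{\mathbb Q}\xi\le\Ent(\mathbb Q\mid\mathbb Q_0)+\log\E_{\mathbb Q_0}e^\xi
\end{equation}
for probability measures $\mathbb Q,\mathbb Q_0$ and $\xi\in L^1(\mathbb Q)$. The second holds for any progressively measurable $u$ with $\E\int_0^Tu_t^2\,dt<\infty$. Put $\widehat u_t=\E[u_t\mid\tW_s,\,0\le s\le t]$. Then $\tW-\int_0^\cdot\widehat u_s\,ds$ is a Wiener process, and the entropy of the law of $\tW$ on $C[0,T]$ relative to Wiener measure is $\frac12\E\int_0^T\widehat u_t^2\,dt$; see \cite[Sections~7.2 and~7.4]{LS}.

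The next lemma uses the Kadota--Zakai--Ziv formula \cite{KZZ}. Its idea comes from control theory, where stabilizing an unstable system requires a minimal signal-to-noise ratio \cite{BMF}.

\begin{lemma}\label{lem:entropy}
Let $X_0$ be uniformly distributed on $[1,2]$ and independent of $W$. Then
\[
\limsup_{T\to\infty}\frac1{2T}\E\int_0^T\widehat u_t^2\,dt\le\frac{2aJ}{\bs^2}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I_T$ be the mutual information between $X_0$ and $\tW|_{[0,T]}$. Since $f$ is locally Lipschitz, \eqref{eq:unstable} determines $X|_{[0,t]}$, and hence $u_t$, from $X_0$ and $\tW|_{[0,t]}$. Apply the entropy formula above with and without conditioning on $X_0$. The chain rule for relative entropy gives
\begin{equation}\label{eq:KZZ}
\mathcal I_T=\frac12\E\int_0^T\bigl(u_t^2-\widehat u_t^2\bigr)\,dt.
\end{equation}

We bound $\mathcal I_T$ from below. The paths of $\widetilde G$ are H\"older continuous of order greater than $\frac12$. By Theorem~\ref{thm:known}, for each $y>0$ the equation
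\[
z_t=y+\int_0^tf(z_s)\,ds+\widetilde G_{T-t}-\widetilde G_T,\qquad 0\le t\le T,
\]
has a unique positive solution. The map $\Psi(y)=z_T$ is determined by $\tW|_{[0,T]}$. It is continuously differentiable, with $\Psi'(y)=\exp\int_0^Tf'(z_s)\,ds>0$. By \eqref{eq:unstable}, the solution with $y=X_T$ is $z_t=X_{T-t}$, so $\Psi(X_T)=X_0$.

Let $q(\cdot\mid\tW)$ be the density of the image of $e^{-y}dy$ under $\Psi$. Then
\[
\log q(X_0\mid\tW)=-X_T-\int_0^Tf'(X_t)\,dt.
\]
Apply \eqref{eq:DV} with $\xi=\log q$, with $\mathbb Q$ the joint law of $(X_0,\tW|_{[0,T]})$, and with $\mathbb Q_0$ the product of its marginals. Since $\int_1^2q(x\mid\tW)\,dx\le1$, we get $\mathcal I_T\ge\E\log q(X_0\mid\tW)$. By \eqref{eq:KZZ},
\[
\frac12\E\int_0^T\widehat u_t^2\,dt\le\int_0^T\E\Bigl(\frac{u_t^2}2+f'(X_t)\Bigr)dt+\E X_T.
\]
The last term is bounded. By Lemma~\ref{lem:stat} and \eqref{eq:J}, the integrand on the right converges to
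\[
\frac2{\bs^2}\vartheta^\top\Sigma\vartheta-a\E(X_0^\circ)^{-2}-b=\frac{2aJ}{\bs^2}.\qedhere
\]
\end{proof}

For $\phi\in C_c^\infty(\R)$, the stationary version of $\int\phi\,d\tW$ is
\[
\tW^\circ(\phi)=\int_\R\phi_t\,dW_t+\frac2{\bs}\int_\R\phi_t\,(F_t^\circ)^\top\vartheta\,dt.
\]
The proof of the next lemma exploits the fact that a path and its time reversal have different fractional actions. Meerson and Sasorov \cite{MS} observed this asymmetry for power potentials.

\begin{lemma}\label{lem:notwiener}
There is $\phi\in C_c^\infty(\R)$ for which the law of $\tW^\circ(\phi)$ is not $\mathcal N(0,|\phi|_2^2)$.
\end{lemma}

\begin{proof}
Suppose the contrary. Let $\D^*$ be defined like $\D$, with $y_{t+r}$ in place of $y_{t-r}$. Both operators map $C_c^\infty(\R)$ into $L^1\cap L^2$. Lemma~\ref{lem:stat}(ii), integration by parts and Fubini's theorem give
\begin{equation}\label{eq:linear}
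\tW^\circ(\phi)=-\frac2{\bs}\int_\R(\D^*\phi')_tX_t^\circ\,dt-\int_\R\phi_t\,dW_t.
\end{equation}
Choose nonzero, nonnegative functions $x\in C_c^\infty((0,1))$ and $\ell\in C_c^\infty((2,3))$, and put
\[
v=x'+bx-\ell,\qquad h=\bs^{-1}\D v,\qquad \widetilde h=\bs^{-1}\D(x'-bx+\ell).
\]
For $M\ge1$, let $W^M=W+M\int_0^\cdot h_s\,ds$. By the Cameron--Martin theorem, its law $\mathbb Q_M$ is equivalent to the law of $W$, with relative entropy $M^2|h|_2^2/2$.

Let $X^M$ be the functional $X^\circ$ evaluated at $W^M$. It coincides with $X^\circ$ on $(-\infty,0]$. Since $\bs I^\alpha h=v$, it solves $dX^M=(f(X^M)+Mv)\,dt+dG^\circ$. The process $e=X^M-X^\circ-Mx$ therefore vanishes on $(-\infty,0]$ and satisfies
\[
e'=\frac a{X^M}-\frac a{X^\circ}-be-M\ell.
\]
We have $e\le X^M$, and $-\ell e\le\ell X^\circ$ because $\ell x=0$. Hence
\[
ee'\le a+\frac{a^2}{2b(X^\circ)^2}-\frac b2e^2+M\ell X^\circ.
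\]
Gronwall's lemma and \eqref{eq:moments} give $\sup_t\E e_t^2\le CM$, with $C$ independent of $M$. Thus $\sup_t\|X_t^M/M-x_t\|_2\to0$ as $M\to\infty$. By \eqref{eq:linear},
\[
\frac1M\E_{\mathbb Q_M}\tW^\circ(\phi)\to-\frac2{\bs}\langle\phi',\D x\rangle-\langle\phi,h\rangle=\langle\phi,\widetilde h\rangle.
\]
Apply \eqref{eq:DV} to $\mathbb Q_M$, the law of $W$, and $\xi=M\tW^\circ(\phi)$. After division by $M^2$, the Gaussian hypothesis yields
\[
\langle\phi,\widetilde h\rangle\le\tfrac12|h|_2^2+\tfrac12|\phi|_2^2.
\]
Letting $\phi\to\widetilde h$ in $L^2$, we conclude that $|\widetilde h|_2\le|h|_2$.

On the other hand, $\D$ is a Fourier multiplier of modulus $|\lambda|^\alpha$. So there is $c>0$ such that, for $y,z\in C_c^\infty(\R)$,
\[
\langle\D y,\D z\rangle=c\iint\frac{(y_t-y_s)(z_t-z_s)}{|t-s|^{2H}}\,ds\,dt.
\]
Also $\langle\D x',\D x\rangle=0$. The support of $\ell$ lies to the right of that of $x$, and therefore
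\[
\frac{\bs^2}4\bigl(|\widetilde h|_2^2-|h|_2^2\bigr)=\langle\D x',\D\ell\rangle
=-2c\iint\frac{x'_s\ell_t}{(t-s)^{2H}}\,ds\,dt
=4Hc\iint\frac{x_s\ell_t}{(t-s)^{2H+1}}\,ds\,dt>0.
\]
This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:ratio}
For all $a,b,\sigma>0$ and $H\in(\frac12,1)$, we have $J>0$. For every admissible quadrature, the limit $(a_\infty,b_\infty)^\top$ in \eqref{eq:limit} satisfies
\begin{equation}\label{eq:ratio}
\frac{b_\infty}b-\frac{a_\infty}a=(\kappa-1)\frac{\bs^2J}{2ab\det\Sigma}.
\end{equation}
Consequently, the ratio of the coordinates of $\hv_{T,\delta}$ is a consistent estimator of $a/b$, as $T\to\infty$ and $\delta\to0$, if and only if $\kappa=1$.
\end{theorem}

\begin{proof}
The number $J$ does not depend on $X_0$, so in determining its sign we may take $X_0$ as in Lemma~\ref{lem:entropy}. That lemma gives $J\ge0$.

Suppose that $J=0$, and fix $\phi\in C_c^\infty(\R)$. Then $\E\int_0^T\widehat u_t^2\,dt=o(T)$. So there are $s_n\to\infty$ such that the translates $\phi^n=\phi(\cdot-s_n)$ satisfy $\|\int\phi^n_t\widehat u_t\,dt\|_2\to0$. By Lemma~\ref{lem:stat}(ii), it follows that
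\[
\Bigl\|\tW^\circ(\phi^n)-\int\phi^n_t\bigl(d\tW_t-\widehat u_t\,dt\bigr)\Bigr\|_2\to0.
\]
The integral has law $\mathcal N(0,|\phi|_2^2)$. By stationarity, $\tW^\circ(\phi^n)$ has the law of $\tW^\circ(\phi)$. These two laws therefore coincide for every $\phi$, contrary to Lemma~\ref{lem:notwiener}. Hence $J>0$.

We have $\Sigma^{-1}e_1=(\Sigma_{22},-\Sigma_{21})^\top/\det\Sigma$, and $a\Sigma_{21}+b\Sigma_{22}=\bs^2/2$ by \eqref{eq:J}. Substitution into \eqref{eq:limit} gives \eqref{eq:ratio}. Consistency of the ratio forces $a_\infty/a=b_\infty/b$, and hence $\kappa=1$. The converse follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Comparison with the simulation study}\label{sec:sim}

Table~\ref{tab:kappa} lists approximate values of $\kappa$ and of the constant $c_H$ of Theorem~\ref{thm:corrected}. They were obtained by folding the integrals onto $[0,\pi]$ and applying the trapezoidal rule with step $\pi/6$. The same computation gives $H_*\approx0.535$. These values are not used in the proofs.

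\begin{table}[ht]
\centering\footnotesize
\caption{Variance factors and the tuning constant.}\label{tab:kappa}
\begin{tabular}{lcccc}
\toprule
$H$ & 0.6 & 0.7 & 0.8 & 0.9\\
\midrule
$\kappa$ for BDF1 & 0.928 & 0.875 & 0.833 & 0.799\\
$\kappa$ for BDF2 & 1.005 & 1.024 & 1.053 & 1.088\\
$c_H$ & 0.039 & 0.072 & 0.101 & 0.128\\
\bottomrule
\end{tabular}
\end{table}

The simulations in \cite{MRY} use BDF2 with $a=0.8$, $b=1.2$ and $\sigma=0.5$. We take the biases reported in \cite[Table~2]{MRY} for $T=200$ and $\delta=0.01$. From them we subtract the step-size terms $-1.6\delta$ and $-2.4\delta$, which were fitted there for $H=0.6$. Table~\ref{tab:compare} sets the results beside the explicit part $(\kappa-1)\vartheta$ of the limiting bias.

\begin{table}[ht]
\centering\footnotesize
\caption{Adjusted biases from \cite{MRY}, with their standard errors, and the term $(\kappa-1)\vartheta$.}\label{tab:compare}
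\begin{tabular}{ccccc}
\toprule
$H$ & Bias for $a$ & $(\kappa-1)a$ & Bias for $b$ & $(\kappa-1)b$\\
\midrule
0.6 & 0.007 (0.002) & 0.004 & 0.009 (0.003) & 0.007\\
0.7 & 0.019 (0.002) & 0.020 & 0.030 (0.003) & 0.029\\
0.8 & 0.042 (0.002) & 0.042 & 0.066 (0.004) & 0.063\\
0.9 & 0.066 (0.003) & 0.071 & 0.127 (0.005) & 0.106\\
\bottomrule
\end{tabular}
\end{table}

The comparison is only indicative: it omits the term containing $J$ and the effect of the finite horizon, and it uses the same step-size slopes for all $H$. Even so, seven of the eight entries agree within two standard errors. At $H=0.9$ the relative bias is larger for $b$ than for $a$, which is the direction given by \eqref{eq:ratio}. This suggests that most of the persistent bias seen in \cite{MRY} comes from the quadrature. By Theorem~\ref{thm:main}, that part survives any increase of the horizon or refinement of the grid, while either estimator of Theorem~\ref{thm:corrected} removes it.

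\begin{thebibliography}{99}

\bibitem{BFK} M. Ben Alaya, M. Friesen and J. Kremer, \emph{Maximum likelihood estimation in the ergodic Volterra Ornstein--Uhlenbeck process}, arXiv:2404.05554.

\bibitem{BMF} J. H. Braslavsky, R. H. Middleton and J. S. Freudenberg, \emph{Feedback stabilization over signal-to-noise ratio constrained channels}, IEEE Trans. Automat. Control \textbf{52} (2007), 1391--1403.

\bibitem{DMY} G. Di Nunno, Y. Mishura and A. Yurchenko-Tytarenko, \emph{Sandwiched SDEs with unbounded drift driven by H\"older noises}, Adv. Appl. Probab. \textbf{55} (2023), 927--964.

\bibitem{GKN} M. J. Garrido-Atienza, P. E. Kloeden and A. Neuenkirch, \emph{Discretization of stationary solutions of stochastic systems driven by fractional Brownian motion}, Appl. Math. Optim. \textbf{60} (2009), 151--172.

\bibitem{Gloter} A. Gloter, \emph{Parameter estimation for a discretely observed integrated diffusion process}, Scand. J. Statist. \textbf{33} (2006), 83--104.

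\bibitem{GY} A. Gloter and N. Yoshida, \emph{Drift estimation for rough processes under small noise asymptotic: QMLE approach}, arXiv:2510.09028.

\bibitem{HNS} Y. Hu, D. Nualart and X. Song, \emph{A singular stochastic differential equation driven by fractional Brownian motion}, Statist. Probab. Lett. \textbf{78} (2008), 2075--2085.

\bibitem{KZZ} T. T. Kadota, M. Zakai and J. Ziv, \emph{Mutual information of the white Gaussian channel with and without feedback}, IEEE Trans. Inform. Theory \textbf{17} (1971), 368--371.

\bibitem{KLB} M. L. Kleptsyna and A. Le Breton, \emph{Statistical analysis of the fractional Ornstein--Uhlenbeck type process}, Stat. Inference Stoch. Process. \textbf{5} (2002), 229--248.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I: General Theory}, 2nd ed., Springer, 2001.

\bibitem{LNT} Y. Liu, E. Nualart and S. Tindel, \emph{LAN property for stochastic differential equations with additive fractional noise and continuous time observation}, Stochastic Process. Appl. \textbf{129} (2019), 2880--2902.

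\bibitem{Lubich} Ch. Lubich, \emph{Discretized fractional calculus}, SIAM J. Math. Anal. \textbf{17} (1986), 704--719.

\bibitem{MS} B. Meerson and P. V. Sasorov, \emph{Fractional Brownian motion in confining potentials: non-equilibrium distribution tails and optimal fluctuations}, arXiv:2407.08461.

\bibitem{MRY} Y. Mishura, K. Ralchenko and M. Yakovliev, \emph{Parameter estimation in models with explosive drift and Gaussian noise}, arXiv:2611.16790.

\bibitem{MY} Y. Mishura and A. Yurchenko-Tytarenko, \emph{Fractional Cox--Ingersoll--Ross process with non-zero ``mean''}, Mod. Stoch. Theory Appl. \textbf{5} (2018), 99--111.

\bibitem{Phillips} P. C. B. Phillips, \emph{Time series regression with a unit root}, Econometrica \textbf{55} (1987), 277--301.

\bibitem{SMK} S. G. Samko, A. A. Kilbas and O. I. Marichev, \emph{Fractional Integrals and Derivatives: Theory and Applications}, Gordon and Breach, 1993.

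\bibitem{TV} C. A. Tudor and F. G. Viens, \emph{Statistical aspects of the fractional stochastic calculus}, Ann. Statist. \textbf{35} (2007), 1183--1212.

\bibitem{Young} L. C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. \textbf{67} (1936), 251--282.

\end{thebibliography}

\end{document}
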